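# Outperforming Sampling in Deep Random ReLU Networks via Polynomial Expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of computing the expected output of a given, randomly initialized ReLU network of width $n$ and depth $L$ under Gaussian input. Sampling reaches error $\varepsilon$ at a cost proportional to $\varepsilon^{-2}$. Wu et al. [14] save a factor of $n$ for constant depth and polynomial activations. They leave growing depth open, conjecturing that their order-$K$ method has normalized mean squared error $O((L/n)^K)$. We construct a deterministic estimator with mean squared error $\tilde O((L/n)^K)$ for every $K$ and every depth $L\le n^\alpha$, $\alpha<1$. For $\alpha<1/2$, it reaches any inverse-polynomial error $\varepsilon$ in time $\mathrm{poly}(n)\,\varepsilon^{-c}$, with $c$ arbitrarily close to $\frac23\cdot\frac{1+\alpha}{1-\alpha}<2$.

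## 1 Introduction

Many quantities of interest in machine learning, such as a risk, a failure probability, or a predictive mean, are expectations of a neural network over a random input. They are almost always computed by sampling. This treats the network as a black box, and needs a number of forward passes proportional to $\varepsilon^{-2}$. Whether access to the weights allows one to do better is the central question of the *matching sampling* program [1].

Recently, Wu et al. [14] gave a positive answer for wide random multilayer perceptrons. Their *cumulant propagation* algorithm never runs an input through the network, and is faster than sampling by a factor equal to the width $n$. The guarantee holds for polynomial activations and constant depth, and retains the exponent $\varepsilon^{-2}$.

Depth is the main obstacle. In the experiments of [14], the highest-order methods already lose to sampling at eight hidden layers. For depth $L$, the authors conjecture that the order-$K$ method, which costs about $n^K$ operations, has variance-normalized mean squared error $O((L/n)^K)$. Even if this is true, it means a cost of about $\varepsilon^{-2/(1-\alpha)}$ at depth $n^\alpha$. It is thus open whether the conjectured error rate is attainable without sampling, and whether sampling can be beaten at high accuracy when depth grows polynomially with width.

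Our contributions are as follows:

- We construct a deterministic, sample-free estimator for ReLU networks with mean squared error $\tilde O((L/n)^K)$, for all $K$ and all $L\le n^\alpha$, $\alpha<1$. The analysis marks finite-width corrections with a parameter $\eta$, and shows that the resulting recursion remains stable for complex $\eta$ of modulus nearly $\sqrt{n/L}$.
- We show that the estimator is a sum of a bounded number of tensor networks of low treewidth. It can be computed in time $\max\{L,(nL)^{1/3}\}^K\,n^{o(K)}$.
- We conclude that the exponent $2$ of sampling can be improved at every depth $n^\alpha$ with $\alpha<1/2$. For every $\alpha<1$ and all large $K$, the accuracy conjectured in [14] is attained within the running time of cumulant propagation.

## 2 Related Work

Closed forms are known for the mean and covariance of one ReLU layer under Gaussian input [12], and such formulas can be iterated under a Gaussian approximation [13]. Cumulant propagation was proposed by Christiano et al. [3] and analyzed by Wu et al. [14], whose work is the closest to ours. We take two ideas from [14]: expanding around propagated means, and expanding powers of the activation separately when a neuron occurs several times in a monomial.

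The ratio $L/n$ is known to govern finite-width corrections to averages over the *weights* [6,7,11]. Our problem differs in that the weights are given and only the input is averaged. The decay of angles between ReLU representations at rate $1/L$ is known at infinite width [8]; we prove the finite-width version that we need.

We also use Gaussian conditioning as in Bolthausen [2], Wick calculus [9], variable elimination [4], and the pathwidth bound of Fomin and Høie [5]. Diagram expansions in which cycles mark lower-order terms appear in the analysis of iterative algorithms on random matrices [10]. The new ingredient here is a grading of the expansion that is both stable over polynomially many layers and cheap to evaluate.

## 3 Technical Preliminary

**Notation.** We write $\langle x_i\rangle=\frac1n\sum_{i=1}^nx_i$, and use $\cdot$ and $|\cdot|$ for Euclidean inner products and norms, including those of tensors. The letter $\xi$ denotes a standard Gaussian. The notation $\tilde O$ hides constants and powers of $\log n$ that do not depend on $n$ or $L$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. Arithmetic, square roots, $\exp$, $\log$, and the Gaussian distribution function have unit cost.

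**Wick powers [9].** For $z\sim N(0,\tau)$, let ${:}z^k{:}=e^{-\tau\partial_z^2/2}z^k$. If $z,\tilde z$ are centered and jointly Gaussian with covariance $\rho$, then
$$\mathbb E[{:}z^k{:}\,{:}\tilde z^{\,l}{:}]=\mathbf 1_{k=l}\,k!\,\rho^k.\tag{1}$$
For $z\sim N(0,\tau I_n)$ and polynomially bounded $f$, we have $f(z)=\sum_kC_k\cdot{:}z^{\otimes k}{:}$ in $L^2$, where $\sum_kC_k\cdot z^{\otimes k}$ is the Taylor series of $z\mapsto\mathbb Ef(z+\sqrt\tau\xi)$.

### 3.1 Problem Definition

Let $\phi(x)=\max\{x,0\}$, and let $W^1,\dots,W^{L+1}\in\mathbb R^{n\times n}$ have independent $N(0,2/n)$ entries. The network is
$$M(x)=W^{L+1}\phi(W^L\cdots\phi(W^1x)).$$
Given the weights, we wish to estimate $\mathbb E_XM(X)$ for $X\sim N(0,I_n)$. The *mean squared error* (MSE) of an estimator $\widehat M$ is $\max_i\mathbb E_W(\widehat M_i-\mathbb E_XM_i(X))^2$.

Write $W^\ell=\sqrt{2/n}\,G^\ell$, $a^0=X/\sqrt n$, and $a^\ell=\sqrt{2/n}\,\phi(G^\ell a^{\ell-1})$, so that $M(X)=\sqrt2\,G^{L+1}a^L$. Given $a^{\ell-1}$, the value $|a^\ell|^2$ is $|a^{\ell-1}|^2$ times an average of $n$ independent variables of mean $1$ and variance $5$. Hence, for $L\le n$,
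$$\mathbb E|a^L|^2=1,\qquad\mathbb E|a^L|^4=(1+2/n)(1+5/n)^L=O(1).\tag{2}$$
If $\hat a$ depends only on $G^1,\dots,G^L$, then $\sqrt2\,G^{L+1}\hat a$ has MSE $2\,\mathbb E|\hat a-\mathbb E_Xa^L|^2$. It therefore suffices to estimate $\mathbb E_Xa^L$.

### 3.2 Sampling and Cumulant Propagation

The average of $N$ forward passes has MSE $\mathbb E_W\mathrm{Var}_X(M_i)/N$. The *variance-normalized* MSE of an estimator is its MSE divided by $\mathbb E_W\mathrm{Var}_X(M_i)$. Conditioning on $X/|X|$ and using homogeneity gives
$$\mathbb E_W\mathrm{Var}_X(M_i)\ge\frac{\mathrm{Var}|X|}{n}\,\mathbb EM_i^2=\Omega(1/n).\tag{3}$$
Sampling thus costs $\varepsilon^{-2}$, up to factors polynomial in $n$. Call $\varepsilon=\varepsilon(n)\le1$ *noticeable* if $\varepsilon\ge n^{-k}$ for some constant $k$.

**Theorem 1 (Wu et al. [14]).** *Fix $L$, and replace $\phi$ by fixed polynomials. For every noticeable $\varepsilon=O(1/n)$, cumulant propagation attains MSE $O(\varepsilon^2)$ in time $O(n/\varepsilon^2)$.*

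At order $K\ge3$, the running time of this algorithm is $O(L^2n^K)$. Its variance-normalized MSE is conjectured to be at most $c_K(L/n)^K$ [14, Sec. 5].

### 3.3 Change of Variables

Let $\psi(\mu)=\mathbb E\phi(\mu+\xi)$ and $v(\mu)=\mathrm{Var}\,\phi(\mu+\xi)$. Starting from $u^0=0$ and $\sigma_0=N_0=1$, define for $\ell\ge1$
$$\begin{aligned}
&\zeta^\ell=G^\ell u^{\ell-1},\qquad\mu^\ell=\zeta^\ell/\sigma_{\ell-1},\qquad m_\ell^2=\langle\psi(\mu_i^\ell)^2\rangle,\qquad w_\ell^2=\langle v(\mu^\ell_i)\rangle,\\
&u_i^\ell=\frac{\psi(\mu_i^\ell)}{\sqrt n\,m_\ell},\qquad\sigma_\ell=\frac{w_\ell}{m_\ell},\qquad N_\ell=\sqrt2\,\sigma_{\ell-1}m_\ell N_{\ell-1}.
\end{aligned}\tag{4}$$
We call these quantities the *frame*. The unit vector $u^\ell$ approximates the direction of the mean of layer $\ell$, and $\sigma_\ell$ approximates the relative size of the fluctuations around it.

Let $V^\ell=G^\ell-\zeta^\ell(u^{\ell-1})^\top$. Given the earlier layers, $\zeta^\ell$ and $V^\ell$ are independent, and the frame is a function of the $\zeta^\ell$ alone. Thus, *conditionally on the frame, all rows of all $V^\ell$ are independent, and those of $V^\ell$ are standard Gaussian on $(u^{\ell-1})^\perp$.*

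**Lemma 1.** *There is an absolute constant $C_0$ with the following property. Fix $\alpha<1$ and let $L\le n^\alpha$. Except with negligible probability, for all $1\le\ell\le L$:*

*(a) $\sigma_\ell\le C_0/\ell$, $\;w_\ell\ge1/C_0$, $\;N_\ell\le C_0$, and $\sqrt n\,\|u^\ell\|_\infty\le C_0\log n$;*

*(b) $\langle e^{-(\mu_i^\ell)^2/4}\rangle\le C_0/\ell$;*

*(c) $\langle\mu_i^\ell v'(\mu_i^\ell)\rangle\ge-\log n/\sqrt{\ell n}$.*

The proof is in App. A. We call a frame satisfying (a)–(c) *regular*. Property (b) says that only an $O(1/\ell)$ fraction of the neurons of layer $\ell$ lies near the kink of $\phi$.

We describe layer $\ell$ by a *state* $y=(b,r,d)\in\mathbb R^{n+2}$ such that
$$a^\ell=N_\ell(1+r)(u^\ell+\sigma_\ell b),\qquad d=|b|^2-1.\tag{5}$$
With any $y\in\mathbb R^{n+2}$ we associate
$$p=u^\ell\cdot b,\qquad\beta=b-pu^\ell,\qquad\delta=d-p^2,\qquad s=1+\delta,\qquad\tau=|\beta|^2.\tag{6}$$
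For the state of an actual input, $\tau=s$.

Consider the step from the state $y$ of layer $\ell-1$ to the state $y'$ of layer $\ell$. Abbreviate $\sigma=\sigma_{\ell-1}$, $w=w_\ell$, $\mu=\mu^\ell$, and set
$$g_i(z,p)=\frac1w\Big[\phi\Big(\mu_i+\frac z{1+\sigma p}\Big)-\psi(\mu_i)\Big],\qquad h_i=g_i^2-\frac{v(\mu_i)}{w^2}.$$
We have $G^\ell(u^{\ell-1}+\sigma b)=\sigma(1+\sigma p)\big(\mu+\frac{V^\ell\beta}{1+\sigma p}\big)$. By homogeneity of $\phi$, whenever $1+\sigma p>0$, Eq. (5) is preserved by
$$b_i'=g_i/\sqrt n,\qquad d'=\langle h_i\rangle,\qquad r'=r+\sigma p+\sigma rp,\tag{7}$$
where $g_i,h_i$ are evaluated at $z_i=(V^\ell\beta)_i$. The state of layer $0$ has the same form, with $g_i=X_i$, $h_i=X_i^2-1$, and $r'=0$.

## 4 Main Results

### 4.1 The Estimator

For each neuron, consider the cumulant generating function
$$\Lambda_i(\theta)=\log\mathbb E_\xi\exp\big(\theta_1g_i(z+\sqrt s\,\xi,p)+\theta_2h_i(z+\sqrt s\,\xi,p)\big),$$
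viewed as a formal Taylor series in $\theta,z,p$, and $\delta=s-1$. For layer $0$, we use $g_i=\xi$ and $h_i=\xi^2-1$. Let $\eta$ be a new variable, and let $H_i(t)$ be the formal solution of
$$\partial_tH_i=\tfrac12(\partial_zH_i)^2,\qquad H_i(0)=\eta^{-1}\Lambda_i(\eta\theta).\tag{8}$$
By induction on the multi-index $\kappa$, the coefficient of $\theta^\kappa$ in $H_i(t)$ is a homogeneous polynomial of degree $|\kappa|-1$ in $(\eta,t)$.

Now treat $g_i,h_i$ as indeterminates. Define a linear map $\mathsf E_i$ on polynomials in them by matching coefficients of $\theta$ in
$$\mathsf E_i\big[e^{\theta_1g_i+\theta_2h_i}\big]=e^{-\tau\partial_z^2/2}\,e^{H_i(\chi)}\Big|_{z=z_i},\qquad\chi=\tau-\eta s.\tag{9}$$
The operator $\mathcal T_\ell$ acts on a polynomial in $y'$ in three steps. It substitutes Eq. (7), applies $\mathsf E_1\otimes\cdots\otimes\mathsf E_n$, and expresses the result as a series in $(y,\eta)$ through Eq. (6) and $z_i=(V^\ell\beta)_i$. The output of $\mathcal T_0$ depends on $\eta$ only.

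Give each coordinate of $y$ *order* $1$, and give $\eta$ order $2$. The coefficient of $\theta^\kappa$ in $H_i(\chi)$ has order at least $|\kappa|$. For $|\kappa|\ge2$ this follows from homogeneity, and for $|\kappa|=1$ it holds because $g_i,h_i$ have mean zero at $z=p=\delta=0$. The operator $e^{-\tau\partial_z^2/2}$ preserves order. Hence $\mathcal T_\ell$ never lowers order, and it extends $\eta$-linearly to formal series. We can therefore define vectors $\hat a_k$, and our estimator, by
$$\sum_{k\ge0}\eta^k\hat a_k=N_L\,\mathcal T_0\mathcal T_1\cdots\mathcal T_L\big[(1+r)(u^L+\sigma_Lb)\big],\qquad\widehat M_K=\sqrt2\,G^{L+1}\sum_{k<K}\hat a_k.\tag{10}$$
If the frame is not regular, we set $\widehat M_K=0$.

To interpret this construction, set $\eta=1$. Actual states then have $\chi=0$, and $\mathsf E_i$ replaces a function of $z_i$ by its Wick expansion. Powers of $\eta$ mark the corrections that arise when several factors of a monomial involve the same neuron. The flow (8) only moves terms between powers of $\eta$. Without it, two linear paths through the network would interact at order $\eta^0$ in every layer, producing exponentially many terms.

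### 4.2 Guarantees

**Lemma 2.** *Fix $\alpha\in[0,1)$ and $K\ge1$. For all $1\le L\le n^\alpha$, the MSE of $\widehat M_K$ is $\tilde O((L/n)^K)$.*

**Lemma 3.** *For every $\gamma>0$ there is a $C_\gamma$ such that, for every fixed $K$ and all $1\le L\le n$, the estimator $\widehat M_K$ can be computed in time $O\big(n^{\gamma K+C_\gamma}\max\{L,(nL)^{1/3}\}^K\big)$.*

The proofs are in App. B and App. C, respectively. Together they give our main theorem.

**Theorem 2.** *Fix $\alpha\in[0,1/2)$, $\gamma\in(0,1)$, and a noticeable $\varepsilon$. For all $1\le L\le n^\alpha$, a deterministic algorithm estimates $\mathbb E_XM(X)$ with MSE $O(\varepsilon^2)$ in time*
$$O\Big(n^{C}\,\varepsilon^{-\frac23\cdot\frac{1+\alpha}{1-\alpha}-\gamma}\Big),$$
*where $C$ depends only on $\gamma$.*

*Proof.* Take $K=\big\lceil\frac{2\log(1/\varepsilon)}{(1-\alpha)\log n}\big\rceil+1$, which is bounded because $\varepsilon$ is noticeable. Then $(L/n)^K\le\varepsilon^2n^{-1/2}$, so Lem. 2 gives the error bound. Since $\max\{L,(nL)^{1/3}\}\le n^{(1+\alpha)/3}$, Lem. 3 with parameter $\gamma/4$ gives the running time. ∎

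Thm. 2 differs from Thm. 1 in three ways: it applies to ReLU, the depth may grow polynomially, and the exponent of $1/\varepsilon$ is below $2$. Because of the factor $n^C$, the gain over sampling appears once $\varepsilon$ is below a fixed inverse polynomial in $n$.

## 5 Depth Regimes

Tab. 1 lists the exponent of $1/\varepsilon$ for several depths.

**Table 1.** Exponent of $1/\varepsilon$ in the running time, up to an arbitrarily small additive constant.

| Depth $L$ | Sampling | Cumulant propagation (conjectured) | This paper |
|---|---|---|---|
| $n^{o(1)}$ | $2$ | $2$ | $2/3$ |
| $n^{1/5}$ | $2$ | $5/2$ | $1$ |
| $n^{1/3}$ | $2$ | $3$ | $4/3$ |
| $n^\alpha,\ \alpha<1/2$ | $2$ | $\frac2{1-\alpha}$ | $\frac{2(1+\alpha)}{3(1-\alpha)}$ |

For $\alpha\ge1/2$, our bound does not improve on sampling. It still meets the trade-off conjectured in [14].

**Corollary 1.** *Fix $\alpha\in[0,1)$. For every sufficiently large $K$ and all $1\le L\le n^\alpha$, a deterministic, sample-free estimator has variance-normalized MSE $o((L/n)^K)$ and runs in time $O(n^K)$.*

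*Proof.* Use $\widehat M_{K'}$ with $K'=K+\lceil2/(1-\alpha)\rceil$. Its MSE is $\tilde O(n^{-2}(L/n)^K)$, and Eq. (3) gives the error bound. Let $\nu=\max\{\alpha,(1+\alpha)/3\}<1$ and $\gamma=(1-\nu)/2$. The running time is $O(n^{(1-\gamma)K'+C_\gamma})$, which is $O(n^K)$ for large $K$. ∎

## 6 Conclusions

Access to the weights of a random ReLU network improves the exponent of sampling at all depths up to nearly $\sqrt n$. The error rate $(L/n)^K$ is attainable without sampling, up to logarithmic factors, at all depths up to nearly $n$. These results concern a new estimator, and do not decide the conjecture of [14] for cumulant propagation itself. They are also asymptotic, with constants that grow quickly with $K$. Beating the sampling exponent for depths between $\sqrt n$ and $n$, and for trained networks, remains open.

## Appendix

### A Proof of Lemma 1

Let $q(\mu)=\psi(\mu)\psi(-\mu)$. From $\phi(x)-\phi(-x)=x$ and $\phi(x)\phi(-x)=0$, we get
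$$v(\mu)+v(-\mu)=1-2q(\mu).$$
The function $\psi$ is a convolution of log-concave functions. Hence $q$ is even and log-concave, and so it is nonincreasing on $[0,\infty)$. It has Gaussian tails, and $q(0)=1/(2\pi)$. Consequently,
$$\mu v'(\mu)+(-\mu)v'(-\mu)=-2\mu q'(\mu)\ge0.\tag{11}$$
Also, $v'(\mu)=2\psi(\mu)\Pr[\xi>\mu]$, so $|\mu v'(\mu)|=O(e^{-\mu^2/4})$.

The frame of layer $1$ is deterministic, with $\mu^1=0$ and $\sigma_1=\sqrt{\pi-1}<2$. For $\ell\ge2$, the vector $\zeta^\ell$ is standard Gaussian given the past. Stop the process when $\sigma_\ell$ first exceeds $2$. For $\sigma=\sigma_{\ell-1}\le2$, let $k=\mathbb Eq(\xi/\sigma)$. Then $k=\Theta(\sigma)$ and $k\le1/(2\pi)$. Given the past,
$$\mathbb Ew_\ell^2=\tfrac12-k,\qquad\mathbb E\,\sigma^2m_\ell^2=\tfrac{1+\sigma^2}2-\sigma^2\,\mathbb Ew_\ell^2=\tfrac12+\sigma^2k.$$

Both $w_\ell^2$ and $\sigma^2m_\ell^2$ are averages of $n$ independent, uniformly subexponential variables with mean at least $1/3$. Except with negligible probability, the logarithm of each equals the logarithm of its mean, plus its relative deviation, plus $\tilde O(1/n)$. The relative deviations are martingale differences. By Burkholder's inequality, their partial sums have $L^j$ norm $O(\sqrt{L/n})$ for every fixed $j$. So, except with negligible probability, all accumulated errors are $o(1)$.

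By Eq. (4), up to and including the stopping time we have $\sigma_\ell=(1+o(1))\bar\sigma_\ell$, where
$$\bar\sigma_1=\sigma_1,\qquad\bar\sigma_\ell=\bar\sigma_{\ell-1}\Big(\frac{1-2k}{1+2\sigma^2k}\Big)^{1/2}.$$
This sequence decreases, so the process never stops. Moreover $1/\bar\sigma_\ell-1/\bar\sigma_{\ell-1}=\Theta(1)$, so $\sigma_\ell=\Theta(1/\ell)$. In the same way, $N_\ell^2=O\big(\prod_{j<\ell}(1+O(\sigma_j^3))\big)=O(1)$. Finally, $\sqrt n\,u_i^\ell=\sigma\psi(\zeta_i^\ell/\sigma)/(\sigma m_\ell)=O(1+|\zeta_i^\ell|)$. This proves (a).

When $\sigma=\Theta(1/\ell)$, the summands in (b) and (c) are bounded and have second moment $O(1/\ell)$. Those in (b) have mean $O(1/\ell)$, and those in (c) have nonnegative mean by Eq. (11). Since $n/\ell\ge n^{1-\alpha}$, Bernstein's inequality bounds both deviations by $\log n/\sqrt{\ell n}=o(1/\ell)$, except with negligible probability. ∎

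### B Proof of Lemma 2

We condition on a regular frame until the last step. Set $\vartheta=(1-\alpha)/4$ and $D=\lceil(K+2)/\vartheta\rceil\ge2K$. We construct a polynomial $F(\eta)$ whose first $K$ coefficients are $\hat a_0,\dots,\hat a_{K-1}$. We then show that $F$ is bounded on a large circle, and that $F(1)$ is close to $\mathbb E_Xa^L$.

#### B.1 A truncated recursion

For layer $\ell$, regard $\beta\in(u^\ell)^\perp$ and $r,p,\delta,\chi$ as independent variables. Let $\Phi_\ell$ be the polynomial map $(y,\eta)\mapsto(\beta,r,p,\delta,\chi)$ given by Eqs. (6) and (9). For a polynomial $Q$ in these variables, compute $\mathcal S_\ell Q$ like $\mathcal T_\ell(Q\circ\Phi_\ell)$, with two changes:

1. At the end, substitute only $z_i=(V^\ell\beta)_i$ and $\tau=|\beta|^2$, leaving $r,p,\delta,\chi$ free.
2. Delete all monomials of degree greater than $D$ in $(\beta,r,p,\delta,\chi)$.

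The deleted terms have order greater than $D$, so $(\mathcal S_\ell Q)\circ\Phi_{\ell-1}$ and $\mathcal T_\ell(Q\circ\Phi_\ell)$ agree up to order $D$. Define
$$Q_L=(1+r)\big((1+\sigma_Lp)u^L+\sigma_L\beta\big),\qquad Q_{\ell-1}=\mathcal S_\ell Q_\ell,\qquad F(\eta)=N_LQ_{-1}.$$
As no $\mathcal T_\ell$ lowers order, the polynomial $F$ has first $K$ coefficients $\hat a_0,\dots,\hat a_{K-1}$. Note that $Q_\ell$ depends only on $V^{\ell+1},\dots,V^L$.

Now let $\eta\in\mathbb C$ with $1\le|\eta|\le\sqrt n$, and use the scalar coordinates $\omega=(r,p,\delta,\chi/\eta)$. Write
$$\partial_\theta^\kappa e^{H_i(\chi)}\big|_{\theta=0}=\sum_kR_{i,\kappa,k}(\omega)\,z^k.$$
The variable $g_i$ is a function of $x=(z+\sqrt s\,\xi)/(1+\sigma p)$ of size $O(1+|x|)$, uniformly in $\mu_i$. Derivatives in $z,p,\delta$ can be placed on the Gaussian density of $x$. Thus all moments of $(g_i,h_i)$ are smooth near the origin, with each derivative uniformly bounded. The homogeneity of $H_i$ then gives, for $\kappa\ne0$,
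$$\text{each Taylor coefficient of }R_{i,\kappa,k}\text{ is }O(|\eta|^{|\kappa|-1}).\tag{12}$$
Let $\bar g_i$ and $\bar g_i'$ denote $\mathbb E_\xi g_i$ and $\partial_z\mathbb E_\xi g_i$ at $z=0$. Eq. (8) gives
$$R_{i,(1,0),0}=\bar g_i,\qquad R_{i,(0,1),0}=\mathbb Eh_i,\qquad R_{i,(2,0),0}=\bar g_i^2+\eta\,\mathrm{Var}\,g_i+\chi\,(\bar g_i')^2.\tag{13}$$

#### B.2 The mean map

Take a second copy of all variables, marked by tildes, with $\eta$ replaced by its conjugate $\bar\eta$. Let $\rho=\beta\cdot\tilde\beta$ and $\Omega=(\rho,\omega,\tilde\omega)$. Define $\mathsf E_i^{(2)}=\mathbb E_{V^\ell}\circ(\mathsf E_i\otimes\tilde{\mathsf E}_i)$. By Eq. (1),
$$\mathsf E_i^{(2)}\big[(g_i,h_i)^\kappa(\tilde g_i,\tilde h_i)^{\tilde\kappa}\big]=\sum_kk!\,\rho^k\,R_{i,\kappa,k}(\omega)\,\tilde R_{i,\tilde\kappa,k}(\tilde\omega).\tag{14}$$
Contributions of different neurons multiply, because the rows of $V^\ell$ are independent.

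After substituting Eq. (7), the nine coordinates $\Omega'$ of layer $\ell$ consist of $r'$, $\tilde r'$, and polynomials of degree at most two, with bounded coefficients, in the average $\langle A_i\rangle$ of
$$A_i=\big(g_i\tilde g_i,\ \sqrt n\,u_i^\ell g_i,\ h_i,\ g_i^2/\eta,\ \sqrt n\,u_i^\ell\tilde g_i,\ \tilde h_i,\ \tilde g_i^2/\bar\eta\big).$$
The *mean map* $\Psi_\ell(\Omega)$ is obtained from $\Omega'$ by replacing each $A_i$ with $\mathsf E_i^{(2)}A_i$. By Eq. (13), it is given by
$$\begin{aligned}
&r'=r+\sigma p+\sigma rp,\qquad p'=\langle\sqrt n\,u_i^\ell\bar g_i\rangle,\qquad\delta'=\langle\mathbb Eg_i^2\rangle-1-p'^2,\\
&\chi'/\eta=(1/\eta-1)\big(\langle\bar g_i^2\rangle-p'^2\big)+(\chi/\eta)\langle(\bar g_i')^2\rangle,\qquad\rho'=\langle\mathbb Eg_i\tilde g_i\rangle-p'\tilde p',
\end{aligned}\tag{15}$$
and likewise for $\tilde\omega'$. In $\mathbb Eg_i\tilde g_i$, the arguments are centered Gaussians with variances $s,\tilde s$ and covariance $\rho$. These are smooth functions near $0$, and we use the same symbols for their Taylor series. We have $\Psi_\ell(0)=0$ and $\Psi_0\equiv0$.

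**Lemma 4.** *For $\ell\ge1$, on a fixed neighborhood of $0$, each derivative of $\Psi_\ell$ of order at least two is $O(1/\ell)$. Every product of consecutive Jacobians $J_\ell=\mathrm D\Psi_\ell(0)$ has norm $O(1)$. Each Taylor coefficient of $\Psi_{\ell'}\circ\cdots\circ\Psi_\ell$ is $\tilde O(1)$.*

*Proof.* We have
$$|\phi(\mu+x)-\psi(\mu)-x\mathbf 1_{\mu>0}|\le|x|\,\mathbf 1_{|x|\ge|\mu|}+\psi(-|\mu|).$$
Choose the neighborhood so that the covariance of $(x,\tilde x)$ is within $0.1$ of the identity. Replacing $g_i$ by the linear function $x\mathbf 1_{\mu_i>0}/w$ then changes $\bar g_i$, $\bar g_i'$, $\mathbb Eg_i^2$, $\mathbb Eg_i\tilde g_i$, and each of their derivatives, by $O(e^{-\mu_i^2/3})$.

For the linear functions, $\bar g_i=0$, and the averages $\langle\mathbb Eg_i^2\rangle$, $\langle(\bar g_i')^2\rangle$, $\langle\mathbb Eg_i\tilde g_i\rangle$ are
$$\frac{c\,s}{(1+\sigma p)^2},\qquad\frac c{(1+\sigma p)^2},\qquad\frac{c\,\rho}{(1+\sigma p)(1+\sigma\tilde p)},\qquad\text{where }c=\frac{\langle\mathbf 1_{\mu_i>0}\rangle}{w^2}.$$
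The true value of $\langle\mathbb Eg_i^2\rangle$ at the origin is $1$, so Lem. 1(b) gives $c=1+O(1/\ell)$. Also, $\sigma=O(1/\ell)$ and $\sqrt n\,u_i^\ell=\sigma_\ell\psi(\mu_i)/w=O((1+|\mu_i|)/\ell)$. Therefore $p'=O(\ell^{-2})$, and every other coordinate of $\Psi_\ell$ is the identity plus $O(1/\ell)$. The same bounds hold for derivatives, which proves the first claim.

The Jacobian multiplies $\rho$ and $\chi/\eta$ by $\langle(\bar g_i')^2\rangle$. This factor lies in $[0,1]$, since at the origin $(\bar g_i')^2=(\mathbb E\xi g_i)^2\le\mathbb Eg_i^2$. On $(r,p,\delta)$, the Jacobian acts as
$$r\mapsto r+\sigma p,\qquad p\mapsto O(\ell^{-2})(|p|+|\delta|),\qquad\delta\mapsto f_\ell\,\delta+O(|p|/\ell).$$
From $\mathrm{Var}\,\phi(\mu+\sqrt s\,\xi)=s\,v(\mu/\sqrt s)$, we get $f_\ell=1-\langle\mu_iv'(\mu_i)\rangle/(2w^2)$. By Lem. 1(b) and (c),
$$1-O(1/\ell)\le f_\ell\le1+O(\log n/\sqrt{\ell n}).$$
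In the norm $|r|+|\delta|+C|p|$, with $C$ a large constant, this block has norm at most $1+O(\ell^{-2}+\log n/\sqrt{\ell n})$. The error terms have a bounded sum over $\ell\le L$, which proves the second claim.

Composing with one more $\Psi_k$ multiplies the degree-$j$ part of a composition by $J_k$. It also adds $O(1/k)$ times a polynomial in the parts of lower degree. By induction on $j$, the degree-$j$ part is $O(\log^{j-1}n)$. ∎

#### B.3 Stability

**Lemma 5.** *There is a $B=\tilde O(1)$ such that the following holds for $1\le|\eta|\le\eta_*:=B^{-1}\sqrt{n/(L+1)}$. For every $-1\le\ell\le L$,*
$$\mathbb E\big[Q_\ell(\beta,\omega)\cdot\tilde Q_\ell(\tilde\beta,\tilde\omega)\big]=k_\ell(\Omega)$$
*for a polynomial $k_\ell$ with coefficients $\tilde O(1)$. In particular, $\mathbb E|F(\eta)|^2=\tilde O(1)$.*

*Proof.* Give $\rho$ bidegree $(1,1)$, the coordinates of $\omega$ bidegree $(1,0)$, and those of $\tilde\omega$ bidegree $(0,1)$. Let $\mathcal P$ be the span of the monomials in $\Omega$ of bidegree at most $(D,D)$, and let $\Pi$ delete all other monomials. The dimension of $\mathcal P$ does not depend on $n$. We start from
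$$k_L=(1+r)(1+\tilde r)\big[(1+\sigma_Lp)(1+\sigma_L\tilde p)+\sigma_L^2\rho\big]\in\mathcal P.$$
Since $Q_\ell$ is independent of $V^\ell$, we may take $k_{\ell-1}=\Pi\big(\bigotimes_i\mathsf E_i^{(2)}\big)[k_\ell(\Omega')]$.

Consider a product of $j\ge1$ coordinates of a single $A_i$. By Eqs. (12) and (14), its image under $\mathsf E_i^{(2)}$ has coefficients $\tilde O(|\eta|^{2(j-1)})$. Indeed, each copy contributes at most $|\eta|^{j-1}$, because a factor $g_i^2/\eta$ adds two to $|\kappa|$ but carries $1/\eta$.

Now expand a monomial of degree $j$ in $\langle A_i\rangle$ as an average over $j$-tuples of neurons.

- Tuples with $j'<j$ distinct entries contribute $\tilde O((|\eta|^2/n)^{j-j'})$.
- Tuples with distinct entries contribute the same monomial in $\langle\mathsf E_i^{(2)}A_i\rangle$, up to $\tilde O(1/n)$.

Hence $k_{\ell-1}=(\mathcal C_\ell+\mathcal E_\ell)k_\ell$, where $\mathcal C_\ell k=\Pi(k\circ\Psi_\ell)$, and $\mathcal E_\ell$ is a linear operator on $\mathcal P$ of norm $\tilde O(|\eta|^2/n)$.

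Composition with $\Psi_\ell$ lowers neither component of the bidegree. Indeed, $\omega'$ depends only on $\omega$ and has no constant term. Each monomial of $\rho'$ either contains $\rho$ or comes from $\langle\bar g_i\tilde{\bar g}_i\rangle-p'\tilde p'$, whose factors vanish at the origin. A product of consecutive operators $\mathcal C_\ell$ is therefore composition with the composite mean map, followed by $\Pi$. By Lem. 4, it has norm $\tilde O(1)$.

Choose $B\ge1$ so that all these products have norm at most $B$, and $\|\mathcal E_\ell\|\le B|\eta|^2/n$. Expanding over the layers at which $\mathcal E_\ell$ is used gives
$$\|k_\ell\|\le B\,(1+B^2|\eta|^2/n)^{L+1}\|k_L\|\le eB\,\|k_L\|.\qquad∎$$

#### B.4 Consistency

We now set $\eta=1$. Let $\Omega_\ell$ be the coordinates of the actual states of two independent inputs $X,\tilde X$ at layer $\ell$, so that $\chi=\tilde\chi=0$. The states are defined at least up to and including the first layer with $\|\Omega_\ell\|_\infty>n^{-\vartheta}$, which we call an *exit*.

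**Lemma 6.** *The probability of an exit is negligible.*

*Proof.* Suppose there is no exit before layer $\ell$. Given the past, the actual vectors $A_i$ are independent, with moments $\tilde O(1)$. Hence
$$\Omega_\ell=\Psi_\ell(\Omega_{\ell-1})+Z_\ell+Z_\ell'.$$
Here $Z_\ell$ is a martingale difference of size $\tilde O(n^{-1/2})$, and $Z'_\ell$ has size $\tilde O(1/n)$, in every fixed $L^j$ norm. Set both to zero after an exit. By Lem. 4, if there is no exit before $\ell$, then
$$\Omega_\ell=\sum_{k=0}^\ell J_\ell\cdots J_{k+1}\Big(Z_k+Z_k'+O\big(n^{-2\vartheta}/(k+1)\big)\Big).$$
The Jacobians are determined by the frame. By Burkholder's inequality, the right side has $L^j$ norm $\tilde O(\sqrt{L/n}+n^{-2\vartheta})=\tilde O(n^{-2\vartheta})$. Markov's inequality with large $j$, and a union bound over $\ell$, finish the proof. ∎

Let $I_\ell(X)$ indicate that $|r|,|p|,|\delta|\le n^{-\vartheta}$ at all layers up to $\ell$, with $I_{-1}=1$.

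**Lemma 7.** $\mathbb E\big|F(1)-\mathbb E_X[I_La^L]\big|^2=\tilde O(n^{-K})$.

*Proof.* Write $\Phi_\ell(X)$ for the value of $\Phi_\ell$ at the actual state of $X$. Define the linear functional
$$\Delta_\ell(Q)=\mathbb E_X\big[I_\ell\,Q(\Phi_\ell(X))-I_{\ell-1}\,(\mathcal S_\ell Q)(\Phi_{\ell-1}(X))\big].$$
Telescoping gives $\mathbb E_X[I_La^L]-F(1)=N_L\sum_{\ell=0}^L\Delta_\ell(Q_\ell)$. The functional $\Delta_\ell$ depends only on $V^1,\dots,V^\ell$, so it is independent of $Q_\ell$. By Lem. 5,
$$\mathbb E|\Delta_\ell(Q_\ell)|^2=\mathbb E(\Delta_\ell\otimes\Delta_\ell)(k_\ell)\le\tilde O(1)\sum_{m+|j|\le D}\mathbb E\big|\Delta_\ell(\omega^j\beta^{\otimes m})\big|^2.\tag{16}$$

Fix $f=\omega^j\beta^{\otimes m}$. The moments of $I_{\ell-1}|f(\Phi_\ell(X))|$ are $\tilde O(1)$. By Lem. 6, replacing $I_\ell$ by $I_{\ell-1}$ in $\Delta_\ell(f)$ has a negligible effect. For $\ell=0$ nothing remains, since $\mathcal S_0$ is then the exact expectation.

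Let $\ell\ge1$, and let $(\beta,\omega)$ be the coordinates at layer $\ell-1$ of an input with $I_{\ell-1}=1$. Then $z=V^\ell\beta\sim N(0,sI_n)$, and we have a Wick expansion
$$f(\Phi_\ell(X))=\sum_kC_k(\omega)\cdot{:}z^{\otimes k}{:}\,.$$
Since $\eta=1$ and $\chi=0$, we have $H_i(\chi)=\Lambda_i$. Therefore $\mathcal S_\ell f$ is obtained from this expansion by dropping the terms with $k>D$, and replacing each remaining $C_k$ by its Taylor polynomial of degree $D-k$.

To bound the derivatives of $C_k$, note that by Eq. (1),
$$\sum_kk!\,\rho^k\,C_k(\omega)\cdot C_k(\tilde\omega)=\mathbb E\big[(\omega')^j(\tilde\omega')^j(\rho')^m\big].\tag{17}$$
The right side is the expectation of a fixed polynomial in $r',\tilde r'$, and $\langle A_i\rangle$. It is thus a bounded combination of averages of products of boundedly many single-neuron moments. Each of its derivatives in $\Omega$ is therefore $\tilde O(1)$ near $0$. Differentiate Eq. (17) $k$ times in $\rho$ at $\rho=0$, apply the same derivative $\partial$ in $\omega$ and in $\tilde\omega$, and set $\tilde\omega=\omega$. This gives $|\partial C_k(\omega)|=\tilde O(1)$ for every fixed $k$ and $\partial$.

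Let $\mathcal R(X)=f(\Phi_\ell(X))-(\mathcal S_\ell f)(\Phi_{\ell-1}(X))$. Apply Taylor's theorem to the terms with $k\le D$, and Cauchy–Schwarz to those with $k>D$. For two inputs with $I_{\ell-1}=1$, we obtain
$$\big|\mathbb E_{V^\ell}[\mathcal R(X)\cdot\mathcal R(\tilde X)]\big|\le\tilde O(1)\Big(\sum_{k\le D}|\rho|^kn^{-2\vartheta(D+1-k)}+\big(|\rho|/\sqrt{s\tilde s}\big)^{D+1}\Big).$$
We always have $|\rho|\le\sqrt{s\tilde s}\le2$, and by Lem. 6 the event $|\rho|>n^{-\vartheta}$ is negligible. Averaging over $X,\tilde X$ and the earlier layers gives $\mathbb E|\Delta_\ell(f)|^2=\tilde O(n^{-\vartheta D})=\tilde O(n^{-K-2})$. Eq. (16) and the triangle inequality over the $L+1$ layers conclude the proof. ∎

#### B.5 Completing the proof

For large $n$ we have $\eta_*\ge2$. By Cauchy's formula on $|\eta|=\eta_*$ and Lem. 5, the $k$-th coefficient of $F$ has $L^2$ norm at most $\tilde O(1)\,\eta_*^{-k}$, uniformly in $k$. Hence
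$$\mathbb E\Big|F(1)-\sum_{k<K}\hat a_k\Big|^2=\tilde O(\eta_*^{-2K})=\tilde O((L/n)^K).$$
Together with Lem. 7, this bounds the error relative to $\mathbb E_X[I_La^L]$ on regular frames. Irregular frames, and inputs with $I_L=0$, have negligible probability by Lem. 1 and Lem. 6. By Cauchy–Schwarz and Eq. (2), their contribution to the MSE is negligible. ∎

### C Proof of Lemma 3

#### C.1 Vertices

Let $U_i=\log\big(e^{-\tau\partial_z^2/2}e^{H_i(\tau-\eta s)}\big)$, with $\delta=d-p^2$ substituted. This is a formal series in $\theta,z,p,d,\tau,\eta$. For one of its monomials, let $o\ge1$ be the degree in $\theta$, $e$ the degree in $(z,p,d)$, $j$ the degree in $\tau$, and $q$ the degree in $\eta$. Set $\lambda=j+q-(o-1)$.

**Lemma 8.** *Every monomial of $U_i$ has $\lambda\ge0$. If $\lambda=0$, then $j=0$. If $o=1$, then $q=0$ and $e+j\ge1$.*

*Proof.* The series $U(t)=\log(e^{t\partial_z^2/2}e^{H_i(\chi)})$ solves
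$$\partial_tU=\tfrac12(\partial_zU)^2+\tfrac12\partial_z^2U,\qquad U(0)=H_i(\chi).$$
For its monomials, let $\lambda$ be the degree in $(t,\chi,\eta)$ minus $o-1$. The initial value has $\lambda=0$. After integration in $t$, the first term adds the values of $\lambda$ of its two factors, and the second raises $\lambda$ by one. Thus $\lambda\ge0$ throughout. The part with $\lambda=0$ solves the differential equation in (8), so it equals $H_i(\chi+t)$.

Substituting $t=-\tau$ and $\chi=\tau-\eta s$ preserves $\lambda$. It turns this part into $H_i(-\eta s)$, which does not contain $\tau$. Finally, the terms with $o=1$ are $e^{-\tau\partial_z^2/2}$ applied to the means of $g_i$ and $h_i$. They contain no $\eta$ and vanish at the origin. ∎

By Eqs. (7) and (9),
$$\mathcal T_\ell\,e^{\Theta\cdot y'}=\exp\Big(\Theta_r\,r'+\sum_iU_i\big(\Theta_{b_i}/\sqrt n,\ \Theta_d/n\big)\Big).$$
By the moment–cumulant formula, $\mathcal T_\ell$ maps a product of coordinates of $y'$ to a sum over the set partitions of its factors. For each block, we sum independently over a neuron $i$ and a monomial of the corresponding $\theta$-derivative of $U_i$ at $\theta=0$.

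We call a block together with its monomial a *vertex*, and $(\ell,i)$ its *label*. A vertex has:

- $o$ output legs, which are the factors in the block;
- $e$ ordinary input legs, each a linear form in $y$;
- $j$ *caps*, each a factor $\tau=\sum_{i'}\beta_{i'}^2$ with two input legs.

The three monomials of $r'$ are also vertices, with $o=1$, $e\in\{1,2\}$, and $j=q=0$. We give them a dummy neuron label and a factor $1/n$. Define the *excess* of a vertex as
$$\mathrm{ex}=e+2j+2q-o=(o+e-2)+2\lambda.\tag{18}$$
By Lem. 8, the excess is nonnegative. It vanishes only for *propagators* ($o=e=1$, $j=q=0$) and *sources* ($o=2$, $e=j=0$, $q=1$).

#### C.2 Diagrams

Iterating over the layers expresses Eq. (10) as a sum over diagrams. The root of a diagram is one of the four terms of $(1+r)(u^L+\sigma_Lb)$, and has at most two input legs. Every input leg is matched to exactly one output leg of the preceding layer, and conversely. In a diagram contributing to $\hat a_k$ with $k<K$, Eq. (18) thus gives
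$$\sum\mathrm{ex}\le2\sum q<2K.\tag{19}$$
Such a diagram has fewer than $2K$ vertices of positive excess and fewer than $K$ sources, each with $O(K)$ legs.

Contract the chains of propagators and forget the labels. We call the result a *skeleton*. The number of skeletons is bounded in terms of $K$.

Input legs are ordered, and every vertex is reachable from the root, so a skeleton has no nontrivial automorphism. A diagram is therefore specified uniquely by a skeleton, a labeling of its vertices, and a chain of propagators on each edge. Labels need not be distinct.

The propagators form a strictly block-triangular matrix $P$, indexed by the $N=(L+1)(n+2)$ coordinates of all states. The sum over all chains is $(I-P)^{-1}$. Consequently, each edge of a skeleton contributes a factor that depends only on the labels of its two ends. This factor vanishes if their layers are in the wrong order. All edge factors can be tabulated in time $O(N^3)$.

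Each vertex contributes a factor that depends only on its label. Up to a power of $n$, it is a fixed polynomial in $\mu_i$, $\sigma$, $1/w$, and the Gaussian density and distribution function at $\mu_i$. Hence *each coordinate of $\sum_{k<K}\hat a_k$ is a sum of boundedly many partition functions of pairwise graphical models, with at most $N$ values per node.* Here each cap is a node of its own, with label $(\ell,i')$. It is joined to its vertex by a *tie* that forces the two layers to agree.

#### C.3 Treewidth

Fomin and Høie [5] prove that, for every $\gamma>0$, every sufficiently large graph of maximum degree at most three on $m$ nodes has pathwidth at most $(1/6+\gamma)m$.

**Lemma 9.** *A multigraph with $\sum_{\mathsf v}\max\{\deg\mathsf v-2,0\}\le m$ has treewidth at most $(1/6+\gamma)m+C'_\gamma$, where $C'_\gamma$ depends only on $\gamma$.*

*Proof.* Replace each node of degree $k>3$ by a path of $k-2$ nodes of degree three. The original graph is a minor of the result. Then repeatedly remove loops, duplicate edges, and nodes of degree at most one, and suppress nodes of degree two. These operations preserve the maximum of the treewidth and $2$. They leave a cubic graph on at most $m$ nodes, to which the bound of [5] applies. ∎

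Fix a skeleton and an output coordinate. Suppose $k_0$ vertices have $o\ge2$ and $j\ge1$. We enumerate their layers, in $O(L^{k_0})$ ways. This fixes the layers of their caps, so their ties can be deleted.

In the remaining graph, the root has degree at most two. A vertex and its caps contribute to the sum in Lem. 9 as follows:

- If $o=1$, the vertex has degree $1+e+j\ge2$, and each cap has degree three. The contribution is $e+2j-1=\mathrm{ex}$.
- If $o\ge2$ and $j=0$, the contribution is $o+e-2\le\mathrm{ex}$.
- If $o\ge2$ and $j\ge1$, the caps have degree two, and $\lambda\ge1$ by Lem. 8. The contribution is $o+e-2\le\mathrm{ex}-2$.

By Eq. (19), the total is at most $2(K-k_0)$, and in particular $k_0\le K$. Variable elimination [4] evaluates a model of bounded size and treewidth $t$ in time $O(N^{t+1})$. Summing over skeletons and output coordinates, the running time is
$$O\Big(N^3+n\max_{0\le k_0\le K}L^{k_0}\,N^{(1/3+2\gamma)(K-k_0)+C_\gamma'+1}\Big).$$
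This also covers computing the frame, checking its regularity, and multiplying by $G^{L+1}$. Since $N=O(nL)=O(n^2)$, replacing $\gamma$ by $\gamma/4$ proves the lemma. ∎
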